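# A Short Proof that Universal Codes Give Consistent Randomness Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the test of Ryabko and Monarev, which declares a sequence non-random when a lossless code compresses it. Their main theorem says that, for a universal code, this test has the prescribed significance level and detects every stationary ergodic deviation from randomness. We give a complete proof from the definitions. It uses one injection, one algebraic identity and the inequality $\ln z\le z-1$, and it quotes no theorem of information theory or ergodic theory. We also shorten the proof of their theorem on two-faced processes.

## 1 Introduction

A random number generator is expected to produce independent and equiprobable letters, and statistical tests are used to check that it does. We call this hypothesis $H_0$. The alternative $H_1$ is that the letters come from some other stationary ergodic source.

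The view that a random word is one with no short description goes back to Kolmogorov, 1965, and it underlies practical tests such as that of Maurer, 1992. Ryabko and Monarev, 2005, turned an arbitrary lossless code into a test with a guaranteed significance level. They showed that the test is consistent against $H_1$ when the code is universal. We take this result, their Theorem 2 together with the Theorem 1 on which it rests, as their main theorem. Other null hypotheses were treated by Ryabko, Astola and Gammerman, 2005, and by Ryabko and Astola, 2006. The decay of the p-value was studied by Ryabko, 2019a.

The original argument counts the codewords of each length and sums the counts. It then takes from Billingsley, 1965, and Gallager, 1968, the fact that every source under $H_1$ has less than the maximal entropy. Here the summation is replaced by reading each codeword as an integer, and the entropy inequality is proved directly from one factorization of the likelihood ratio.

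Both devices are classical. The numbering of binary words by integers is standard in algorithmic complexity and in coding without the prefix condition; see Li and Vitányi, 1997; Kontoyiannis and Verdú, 2012. The factorization merges the usual proofs of two facts of Shannon, 1948: entropy is subadditive, and only the uniform distribution maximizes it. The original argument is already short, so the gain is a modest one of economy and is not a new method.

Section 2 states the results on compression tests, and Section 3 the result on two-faced processes. The theorems are numbered as in Ryabko and Monarev, 2005. Section 4 compares the proofs with earlier ones, and the Appendix contains them in full.

## 2 Lossless codes as tests for randomness

**2.1. Testing with an arbitrary code**

Fix a finite alphabet $A$. We write $|\cdot|$ for the length of a word and for the size of a set, and $\log$ for the binary logarithm. A *code* $\varphi$ is a sequence of one-to-one maps $\varphi_n$, $n\ge1$, from $A^n$ to the binary words. The empty codeword is allowed, and unique decodability is not assumed.

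For $\alpha\in(0,1)$ put
$$t_\alpha=n\log|A|-\log(1/\alpha)-1. \tag{1}$$
The test $\Gamma^{(n)}_{\alpha,\varphi}$ rejects $H_0$ on a sample $u\in A^n$ exactly when $|\varphi_n(u)|\le t_\alpha$. Its Type I error is the probability of rejection under $H_0$. Its Type II error is the probability of acceptance under a given source from $H_1$.

**Theorem 1.** *Whatever the code $\varphi$, the length $n$ and the level $\alpha$, the test $\Gamma^{(n)}_{\alpha,\varphi}$ has Type I error less than $\alpha$.*

See the Appendix for the proof.

**Comment 1.** The proof uses the integer $N(u)$ whose binary expansion is the digit 1 followed by $\varphi_n(u)$. This extra digit accounts for the term $-1$ in (1). The same proof shows that one may reject whenever $N(u)\le\alpha|A|^n$. That rule has Type I error at most $\alpha$ and rejects every word that $\Gamma^{(n)}_{\alpha,\varphi}$ rejects.

**2.2. Testing with a universal code**

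For a stationary source $\pi$, let $\pi(u)$ be the probability that its output $x_1x_2\ldots$ begins with the word $u$. The source under $H_0$ is $\lambda(u)=|A|^{-|u|}$. The block entropies and the Shannon entropy of $\pi$ are
$$S_n=-\mathbf E\log\pi(x_1\ldots x_n),\qquad h(\pi)=\lim_{n\to\infty}S_n/n. \tag{2}$$
A code $\varphi$ is *universal* if every stationary ergodic source $\pi$ satisfies
$$|\varphi_n(x_1\ldots x_n)|/n\to h(\pi)\quad\text{with $\pi$-probability 1.} \tag{3}$$

**Theorem 2.** *Suppose that $\varphi$ is universal and $\alpha\in(0,1)$. Then $\Gamma^{(n)}_{\alpha,\varphi}$ has Type I error less than $\alpha$ for every $n$. Under any stationary ergodic source $\pi\ne\lambda$, with probability 1 the test rejects $H_0$ for all sufficiently large $n$, and its Type II error tends to 0.*

See the Appendix for the proof.

**Comment 2.** The proof is unchanged if the level depends on $n$, provided that $\log(1/\alpha_n)=o(n)$. Of (3), it needs only that the upper limit is at most $h(\pi)$.

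## 3 Two-faced processes

Ryabko and Monarev also exhibited sources of small entropy whose short blocks are exactly uniform. They are binary Markov chains $T(k,p)$ and $\bar T(k,p)$ with memory $k\ge1$ and parameter $p\in(0,1)$.

The chain $T(1,p)$ repeats its last letter with probability $p$, and $\bar T(1,p)$ does so with probability $1-p$. Now let $u\in\{0,1\}^k$. After the word $0u$, the chain $T(k+1,p)$ chooses its next letter as $T(k,p)$ does after $u$. After $1u$, it chooses as $\bar T(k,p)$ does after $u$. Exchanging $T$ and $\bar T$ in this rule defines $\bar T(k+1,p)$.

Put $\eta=-p\log p-(1-p)\log(1-p)$.

**Theorem 3.** *The stationary chains $T(k,p)$ and $\bar T(k,p)$ have $S_n=n$ for $n\le k$ and $S_n=k+(n-k)\eta$ for $n\ge k$. Hence their entropies of orders $s\le k$ are 1 bit per letter, and their limit entropy is $\eta$.*

Here the entropy of order $s\ge1$ may be read as $S_s/s$ or as $S_s-S_{s-1}$. That of order 0 is 1 by convention. See the Appendix for the proof.

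## 4 The comparison

The table lists what each proof of the main theorem uses.

| | Ryabko and Monarev | Ryabko, Astola and Gammerman | This paper |
|---|---|---|---|
| Codes | one-to-one | uniquely decodable | one-to-one |
| Type I error | count by lengths, geometric sum | Kraft inequality, auxiliary measure | one injection |
| Type II error | $h(\pi)<\log\lvert A\rvert$, quoted | Shannon–McMillan–Breiman theorem, ergodic theorem, conditional entropy bound and Gibbs' inequality, all quoted | identity (4) and $\ln z\le z-1$ |

The heavier tools of Ryabko, Astola and Gammerman are partly due to their more general null hypothesis and their different definition of universality. Compared with the original argument, the proof below shortens the Type I bound and replaces the quoted theorem by a few lines that need no conditional entropies or chain rule. A reader who takes $h(\pi)<\log|A|$ for granted gains only in the Type I bound, since the final comparison of limits is the same.

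For Theorem 3, the original proof verifies the stationarity equations and then computes a conditional entropy. We read both conclusions off the parity relation (5). That relation is known: it is the two-faced transformation in Ryabko, Baksheev and Zhuravlev, 2026, who refer to Ryabko, 2019b.

## 5 Appendix

*Proof of Theorem 1.* Let $N(u)$ be the positive integer with binary expansion $1\varphi_n(u)$. Different words $u\in A^n$ receive different integers, and a rejected word has
$$N(u)<2^{|\varphi_n(u)|+1}\le2^{t_\alpha+1}=\alpha|A|^n.$$
So fewer than $\alpha|A|^n$ of the $|A|^n$ equiprobable words are rejected. ∎

*Proof of Theorem 2.* The Type I error has just been bounded. Let $\pi\neq\lambda$ be stationary and ergodic. The two sources differ on the words of some length $k$, so $\pi(w)>\lambda(w)$ for some $w\in A^k$. Cut a sample $x$ of length $mk$, drawn from $\pi$, into blocks $u_1,\ldots,u_m$ of length $k$. With probability 1 the numbers $\pi(x)$ and $\pi(u_j)$ are positive, and
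$$\frac{\lambda(x)}{\pi(x)}=\frac{\pi(u_1)\cdots\pi(u_m)}{\pi(x)}\cdot\frac{\lambda(u_1)}{\pi(u_1)}\cdots\frac{\lambda(u_m)}{\pi(u_m)}. \tag{4}$$

Each of the $m+1$ fractions $Z$ on the right has $\mathbf EZ\le1$, because averaging cancels its denominator and its numerator is a probability distribution. Since $\ln z<z-1$ for $z\ne1$, it follows that $\mathbf E\log Z\le0$, strictly unless $Z=1$ with probability 1.

By stationarity the last $m$ fractions have the same distribution, and each differs from 1 when its block is $w$. So each has $\mathbf E\log Z=-\delta$, where $\delta>0$ does not depend on $m$. Taking logarithms and expectations in (4) gives
$$S_{mk}-mk\log|A|\le-m\delta,$$
and therefore $h(\pi)\le\log|A|-\delta/k$.

By (1) and (3), with probability 1,
$$\lim_{n\to\infty}\frac{|\varphi_n(x_1\ldots x_n)|}{n}=h(\pi)<\log|A|=\lim_{n\to\infty}\frac{t_\alpha}{n},$$
so the test rejects for all large $n$. The indicator of acceptance thus tends to 0 with probability 1. Being bounded, it also tends to 0 in mean, and its mean is the Type II error. ∎

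*Proof of Theorem 3.* Put $(\rho(0),\rho(1))=(p,1-p)$ for $T$ and $(1-p,p)$ for $\bar T$, and let $\oplus$ be addition modulo 2. In the recursive definition, a leading 0 keeps the family and a leading 1 exchanges the two families. By induction on $k$, the letter $a$ therefore follows $b_1\ldots b_k$ with probability $\rho(b_1\oplus\cdots\oplus b_k\oplus a)$. Thus the bit
$$e_t=x_t\oplus x_{t+1}\oplus\cdots\oplus x_{t+k} \tag{5}$$
has distribution $\rho$ given $x_1\ldots x_{t+k-1}$. Hence the word $x_1\ldots x_k$ and the bits $e_1,e_2,\ldots$ are independent.

Relation (5) can be solved for its first letter as well as for its last. So for fixed $e_1,\ldots,e_t$, the map $x_1\ldots x_k\mapsto x_{t+1}\ldots x_{t+k}$ is a permutation of $\{0,1\}^k$. The uniform distribution is therefore stationary. It is the only stationary distribution, because any $k$-letter word can follow any other, and a finite irreducible Markov chain has exactly one (Feller, 1968, Chapter XV). This gives $S_n=n$ for $n\le k$.

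For $n\ge k$, the word $x_1\ldots x_n$ corresponds one-to-one to $(x_1,\ldots,x_k,e_1,\ldots,e_{n-k})$. These $n$ bits are independent, so $S_n=k+(n-k)\eta$. ∎
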